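\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bX}{\pmb{X}}
\newcommand{\bb}{\pmb{\beta}}
\begin{document}

\title{\bf Exact uniform rates for $k$NN estimates in semiparametric functional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$NN estimate of the link in the semi-functional partial linear single-index model is studied uniformly in the number of neighbours, the linear coefficients and the direction. The directions may form any subset of a Hilbert ball. An explicit rate is obtained, together with a matching worst-case lower bound. For a regular design and a ball with radius of the order of the bandwidth, the known stochastic term $(\log n/k)^{1/2}$ for polynomial grids improves to $(\log n)^{1/4}k^{-1/2}$, in probability and almost surely. Without any grid, the rate in probability is $k^{-1/3}$ for kernels with a jump and $k^{-1/2}$ for the Epanechnikov kernel.
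\end{abstract}

\noindent\textit{Keywords:} Functional single-index; Partial linear; $k$NN regression; Dimension-free bounds.

\section{Introduction}
In Functional Data Analysis, single-index models avoid the slow rates of nonparametric regression by letting the curve act through one projection. The link is then a function of a real variable, and it can be estimated by $k$-nearest-neighbours ($k$NN) smoothing. The direction of projection, however, lives in an infinite-dimensional space, and it is usually chosen from the same sample as the number of neighbours. One therefore needs error bounds which are uniform in both.

Uniformity in the smoothing parameter was studied by \citet{EM} for kernel estimates and by \citet{KLRV} for functional $k$NN estimates. \citet{NAV19} added uniformity in the direction; see \citet{Bou} for related work on conditional $U$-processes and dependent data. The result closest to ours is Theorem 3.1 of \citet{NAV21}, which also covers a linear component. Its stochastic term has order $(\log n/k)^{1/2}$. It requires a kernel with a jump, a grid of $n^\alpha$ directions close to the true one, and an entropy condition. Uniform bounds for multivariate $k$NN regression \citep{Kpo,Jia,BPS} involve the dimension or a Vapnik--Chervonenkis dimension, and those for generated covariates \citep{MRS} involve a metric entropy. They do not apply to an infinite-dimensional ball of directions.

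This paper determines what uniformity in the direction really costs. We allow an arbitrary set of directions in a ball, with no entropy condition. The rate depends on the cardinality and the radius of this set, on how the kernel vanishes at the edge of its support, and on the regularity of the design. The rate of \citet{NAV21} is one corner of the resulting formula. A lower bound shows that the formula is exact in the worst case.

The proofs borrow several ideas. Dimension-free bounds for norm-constrained linear predictors are classical in learning theory, through contraction \citep{BM} or through margins (see \citealp{AHMW} for recent results). Gaussian perturbation of the direction within a PAC-Bayesian inequality appears in \citet{LS}, \citet{CG} and \citet{Nak}. Chaining of such inequalities is due to \citet{AB}, and truncation at a level which changes along the chain follows \citet{Oss}.

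Section \ref{sec:meth} recalls the model and the estimates. Section \ref{sec:asy} states the rates, their optimality and a by-product for kernel estimates. The proofs are in Appendix \ref{app}.

\section{The statistical methodology}\label{sec:meth}
\subsection{The model}
Let $\cH$ be a separable Hilbert space. We observe iid copies $(\bX_i,\cX_i,Y_i)$, $i=1,\dots,n$, of a variable $(\bX,\cX,Y)\in\R^p\times\cH\times\R$ such that
\begin{equation}\label{model}
Y=\bX^\top\bb_0+m(\langle\theta_0,\cX\rangle)+\varepsilon,\qquad \E(\varepsilon\mid \bX,\cX)=0,\qquad \|\theta_0\|=1 .
\end{equation}
The parameters $\bb_0$, $\theta_0$ and $m$ are unknown. A curve $\chi\in\cH$ is fixed throughout, and the target is $m_{\theta_0}(\chi)=m(\langle\theta_0,\chi\rangle)$.

\subsection{The $k$NN estimates}
Write $d_{i,\theta}=|\langle\theta,\cX_i-\chi\rangle|$, and let $H_{k,\theta}$ be the $k$th smallest of $d_{1,\theta},\dots,d_{n,\theta}$. Given a kernel $K$, the Nadaraya--Watson and $k$NN estimates are
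\[
\widehat m_{h,\theta,\bb}(\chi)=\frac{\sum_{i=1}^nK(d_{i,\theta}/h)(Y_i-\bX_i^\top\bb)}{\sum_{i=1}^nK(d_{i,\theta}/h)},
\qquad
\widehat m^*_{k,\theta,\bb}(\chi)=\widehat m_{H_{k,\theta},\theta,\bb}(\chi).
\]
They are set to zero when undefined. As in \citet{NAV21}, we study
\[
\Delta_n=\sup_{\bb\in\Psi_n}\ \sup_{\theta\in\Theta_n}\ \sup_{k_{1,n}\le k\le k_{2,n}}\big|\widehat m^*_{k,\theta,\bb}(\chi)-m_{\theta_0}(\chi)\big|
\]
for deterministic sets $\Psi_n,\Theta_n$ and integers $k_{1,n}\le k_{2,n}$. Probabilities are outer probabilities where necessary. The notation $\Delta_n=O_{a.co.}(u_n)$ means that $\sum_n\PP(\Delta_n>Bu_n)<\infty$ for some $B$.

\section{Asymptotic results}\label{sec:asy}
\subsection{Technical assumptions}
The letters $c,C$ denote positive constants which depend neither on $n$ nor on $\theta$.

\medskip\noindent-- For some $r\ge2$, almost surely,
\begin{equation}\label{A:mom}
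\|\cX\|\le C,\qquad \E(|\varepsilon|^r+\|\bX\|^r\mid\cX)\le C .
\end{equation}
For some $\alpha_0\in(0,1]$ and all $u$ near $\langle\theta_0,\chi\rangle$,
\begin{equation}\label{A:hol}
|m(u)-m_{\theta_0}(\chi)|\le C|u-\langle\theta_0,\chi\rangle|^{\alpha_0}.
\end{equation}

\noindent-- For sequences $c_n\to0$, $b_n>0$ and $L_n\in[0,\infty]$,
\begin{equation}\label{A:sets}
\Psi_n=\{\|\bb-\bb_0\|\le c_n\},\qquad \emptyset\ne\Theta_n\subset\{\|\theta-\theta_0\|\le b_n\},\qquad \log\mathrm{card}(\Theta_n)\le L_n .
\end{equation}
The value $L_n=\infty$ is allowed, so $\Theta_n$ may be the whole ball.

\medskip\noindent-- There are constants $h_0,\nu_1,\nu_2>0$ and a continuous increasing $f:(0,\infty)\to(0,\infty)$, with $cx^{\nu_1}\le f(xh)/f(h)\le Cx^{\nu_2}$ for $x\ge1$ and $h>0$, such that
\begin{equation}\label{A:ball}
cf(h)\le\PP(d_{1,\theta}\le h)\le Cf(h)\qquad(\theta\in\Theta_n,\ 0<h\le h_0).
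\end{equation}
The regularity of the design is measured by an exponent $\kappa\in[0,1]$ such that
\begin{equation}\label{A:shell}
\PP(u\le d_{1,\theta}\le v)\le C\Big(\frac{v-u}{h}\Big)^{\kappa}f(h)\qquad(\theta\in\Theta_n,\ 0\le u<v\le h\le h_0).
\end{equation}

\noindent-- The kernel is nonnegative and bounded away from zero on some interval $[0,u_0]$ with $u_0\in(0,1)$. For some $\gamma\in[0,1]$ and some finite signed measure $\mu$ on $[0,1]$,
\begin{equation}\label{A:ker}
K(u)=\int (a-u)_+^\gamma\,\mu(da)\quad(u\ge0),\qquad\text{where } x_+^0=1_{\{x>0\}} .
\end{equation}

\noindent-- Put $s=\gamma+\kappa/2$ and $\bar s=\min(s,1)$. With the convention $L^0=1$, define
\[
\Gamma(k,t,L)=\min\Big\{L^{1/2},\ \ t^{\bar s}L^{(1-\bar s)/2},\ \ t\,(k/t^2)^{(1-\bar s)/(2+\kappa)}\Big\}.
\]
Let $h_{j,n}=f^{-1}(k_{j,n}/n)$ for $j=1,2$, and set
\[
t_n=b_n/h_{1,n},\qquad \Gamma_n=\Gamma(k_{1,n},t_n,L_n).
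\]
We assume that
\begin{equation}\label{A:seq}
k_{1,n}\to\infty,\qquad k_{2,n}/n\to0,\qquad b_n=O(h_{2,n}),\qquad \Gamma_n=o(k_{1,n}^{1/2}),
\end{equation}
\begin{equation}\label{A:link}
\frac{f(b_n)}{f(h_{1,n})}=O\bigg(\Big(\frac{k_{1,n}}{1+\min(L_n,t_n^2)}\Big)^{r/2-1}\bigg).
\end{equation}

Condition \eqref{A:ball} is the small-ball assumption of \citet{NAV21}; the growth bounds on $f$ replace their conditions on $f(h/2)/f(h)$ and on $f^{-1}$. Condition \eqref{A:shell} is void when $\kappa=0$. We call the design \emph{regular} when $f(h)=h$ and $\kappa=1$. This holds on a fixed ball around $\theta_0$ if, given the component of $\cX$ orthogonal to $\theta_0$, the index has a density which is uniformly bounded, and uniformly positive near $\langle\theta_0,\chi\rangle$.

With $\gamma=0$, \eqref{A:ker} holds for every right-continuous function of bounded variation vanishing on $[1,\infty)$. The Epanechnikov kernel has $\gamma=1$, because $(1-u^2)_+=2(1-u)_+-2\int_0^1(a-u)_+da$. The representation \eqref{A:ker} takes the place of the entropy condition of \citet{NAV21}, and the moment bound on $\bX$ takes the place of their conditions on the regression of $\bX$ on the index.

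The last two entries of $\Gamma$ are weighted geometric means of $t$ with $L^{1/2}$ and with $k^{1/2}$. Hence \eqref{A:seq} implies
\begin{equation}\label{small}
\min(L_n,t_n^2)=o(k_{1,n}).
\end{equation}
In particular, \eqref{A:link} is automatic when $t_n=O(1)$, even for $r=2$.

\subsection{Uniform rates for $k$NN estimates and their optimality}
Our main result is the following.

\begin{theorem}\label{th:up}
Assume \eqref{model}--\eqref{A:link}, with either $s\neq1$ or $\gamma=1$, and let
\[
R_n=h_{2,n}^{\alpha_0}+\frac{1+\Gamma_n}{\sqrt{k_{1,n}}}+c_n .
\]
\begin{itemize}
\item[(a)] We have $\Delta_n=O_{\PP}(R_n)$.
\item[(b)] If $r>2$, $\log n=o(k_{1,n})$ and $\sum_n\{k_{1,n}+nf(b_n)\}(k_{1,n}\log n)^{-r/2}<\infty$, then
\[
\Delta_n=O_{a.co.}\Big(R_n+\sqrt{\log n/k_{1,n}}\Big).
\]
\item[(c)] Let $r>2$, $t_n\asymp1$ and $k_{1,n}\asymp n^{\alpha_1}(\log n)^{\alpha_2}$ with $0<\alpha_1<1$. If $L_n\asymp\log n$ or $L_n\equiv\infty$, then almost surely
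\[
\Delta_n=O\Big(R_n+\sqrt{\log\log n/k_{1,n}}\Big).
\]
\end{itemize}
\end{theorem}

The next theorem shows that $R_n$ cannot be replaced by anything of smaller order, even along a subsequence.

\begin{theorem}\label{th:low}
Let $\dim\cH=\infty$, $f(h)=h$, $\kappa\in[0,1]$ and $\alpha_0\in(0,1]$. Let $K$ satisfy \eqref{A:ker} and suppose that, for some $\ell\in(0,1]$, it vanishes on $(\ell,\infty)$ and $K(u)\ge c(\ell-u)^\gamma$ on $[0,\ell)$. Take any sequences $k_{1,n},k_{2,n},b_n,L_n$ satisfying \eqref{A:seq}, any $c_n\to0$, and any infinite set of integers. Then there are an infinite subset $\mathcal N$ of this set, a model \eqref{model} not depending on $n$ with $p=1$ and standard normal errors, and sets $\Theta_n$ of unit vectors, such that \eqref{A:mom}--\eqref{A:shell} hold for every $r$ and
\[
\PP(\Delta_n\ge cR_n)\ge c\qquad\text{for all } n\in\mathcal N .
\]
\end{theorem}

The first and third terms of $R_n$ are those of \citet{NAV21}, and the gain is in the second one. Table \ref{tab} displays it in the main cases.

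\begin{table}[ht]
\centering
\caption{Order of $(1+\Gamma_n)/\sqrt{k}$ when $b_n\asymp h_{1,n}$ and $k=k_{1,n}$ is a power of $n$.}\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Kernel & Design & $\mathrm{card}(\Theta_n)\le n^\alpha$ & Any cardinality\\
\midrule
$\gamma=0$ (jump) & $\kappa=0$ & $(\log n)^{1/2}k^{-1/2}$ & no rate\\
$\gamma=0$ (jump) & $\kappa=1$ & $(\log n)^{1/4}k^{-1/2}$ & $k^{-1/3}$\\
$0<\gamma<1/2$ & $\kappa=1$ & $(\log n)^{1/4-\gamma/2}k^{-1/2}$ & $k^{-(1+\gamma)/3}$\\
$\gamma>1/2$ & $\kappa=1$ & $k^{-1/2}$ & $k^{-1/2}$\\
$\gamma=1$ (Epanechnikov) & any $\kappa$ & $k^{-1/2}$ & $k^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The upper left entry is the rate of \citet{NAV21}. By Theorem \ref{th:low}, it can only be improved by using some regularity of the design or of the kernel, and by Theorem \ref{th:up} any positive amount suffices. For a regular design and a kernel with a jump, the square root of $\log n$ becomes a fourth root, also almost surely. With the Epanechnikov kernel, a supremum over the whole infinite-dimensional ball has the same order as the error at the true direction. This last fact needs only the small-ball condition on the design, and two moments.

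For almost complete convergence the term $\sqrt{\log n/k_{1,n}}$ is unavoidable, since with standard normal errors a single estimate is conditionally normal with variance at least $1/k$. In this mode the gain lies in the size of $\Theta_n$. Part (b) gives the rate of \citet{NAV21} whenever $\Gamma_n=O(\sqrt{\log n})$. This covers their grids. It also covers $n^{\log n}$ directions if $\gamma=0$, $\kappa=1$ and $t_n=O(1)$, and the whole ball if $\gamma=1$ and $t_n=O(\sqrt{\log n})$.

Their theorem is stated for every $r\ge2$, but some extra moment condition, such as the one in (b), is needed. Take $\cX=V\theta_0$ with $V$ uniform on $[0,1]$, $\chi=0$, $m=0$, $c_n=0$, $K=1_{[0,1/2)}$ and $k=\lceil\sqrt n\rceil$. Let the errors be symmetric and independent of $V$, with $\PP(|\varepsilon|>x)=x^{-3}$ for $x\ge1$. With probability tending to one, the estimate averages between $k/4$ and $k$ errors. By L\'evy's inequality for the largest summand, its absolute value exceeds $B\sqrt{\log n/k}$ with probability at least $c_Bk^{-1/2}(\log n)^{-3/2}$, which is not summable.

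Two limitations should be noted. The lower bound is a worst case over designs with $f(h)=h$, and particular designs may give faster rates. Also, we do not determine the exact rate on the borderline $s=1$, $\gamma<1$; there Theorem \ref{th:up} applies with any smaller $\kappa$.

Since no grid is needed, the theorem applies to arbitrary estimates of the direction computed from the same sample.

\begin{corollary}\label{cor}
Assume \eqref{model}--\eqref{A:hol} with $r=2$, \eqref{A:ker} with $\gamma=1$, and \eqref{A:ball} with $f(h)=h$ for all $\theta$ in a fixed ball around $\theta_0$. Let $h_n=n^{-1/(2\alpha_0+1)}$. Let $\hat k,\hat\theta,\hat{\bb}$ be any statistics such that $\log(\hat k/(nh_n))=O_\PP(1)$, $\|\hat\theta-\theta_0\|=O_\PP(h_n)$ and $\|\hat{\bb}-\bb_0\|=O_\PP(h_n^{\alpha_0})$. Then
\[
\widehat m^*_{\hat k,\hat\theta,\hat{\bb}}(\chi)-m_{\theta_0}(\chi)=O_\PP\big(n^{-\alpha_0/(2\alpha_0+1)}\big).
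\]
\end{corollary}

This is the optimal pointwise rate of one-dimensional regression \citep{Sto}, with no logarithmic factor. As in \citet{NAV21}, the accuracy of $\hat\theta$ and $\hat{\bb}$ is an assumption.

\subsection{A by-product for kernel estimates}
The proof of Theorem \ref{th:up} treats all bandwidths in a range at once, so it also gives the following.

\begin{theorem}\label{th:ker}
Theorem \ref{th:up} remains true when $\Delta_n$ is replaced by
\[
\sup_{\bb\in\Psi_n}\ \sup_{\theta\in\Theta_n}\ \sup_{h_{1,n}\le h\le h_{2,n}}\big|\widehat m_{h,\theta,\bb}(\chi)-m_{\theta_0}(\chi)\big| .
\]
\end{theorem}

\appendix
\section{Proofs}\label{app}

\subsection{Preliminary results}
In this subsection we fix $n$, a scale $0<\eta\le h_0/2$, and a set $\Theta\subset\{\|\theta-\theta_0\|\le b\}$ with $\log\mathrm{card}(\Theta)\le L$ whose elements satisfy \eqref{A:ball} and \eqref{A:shell}. Constants do not depend on $n,\eta,b,L$ or $\Theta$. The upper bound in \eqref{A:ball} extends to all $h>0$, because $f$ is increasing. Let $Z_i=\cX_i-\chi$, so that $\|Z_i\|\le R$ for a constant $R$, and put
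\[
k=nf(\eta),\qquad t=b/\eta,\qquad D(\sigma)=\log(e/\sigma)+\min(L,t^2/\sigma^2)\quad(0<\sigma\le1).
\]
For $\tau=(\theta,a)\in\Theta\times[0,1]$, write $u_i=\langle\theta,Z_i\rangle/\eta$ and $z_i=z_i(\tau)=(u_i,a)\in\R^2$. Note that
\begin{equation}\label{exp}
n\E e^{-|u_1|}\le Cn\sum_{j\ge0}e^{-j}f((j+1)\eta)\le Ck .
\end{equation}
For a function $g$ on $\R^2$, let $P_\sigma g(z)=\E g(z+\sigma G)$, where $G$ is standard normal in $\R^2$.

\begin{lemma}\label{l:pac}
Let $(\cX_i,\xi_i)$ be iid with $|\xi_i|\le M$, let $g:\R^2\to[-1,1]$ be Borel, and let $0<\sigma\le1$. There is a variable $\Lambda\ge0$ with $\PP(\Lambda>x)\le2e^{-x}$ such that, for all $\tau$,
\[
\Big|\sum_i\xi_iP_\sigma g(z_i)-n\E[\xi_1P_\sigma g(z_1)]\Big|\le\frac nM\E\big[\xi_1^2P_\sigma(g^2)(z_1)\big]+M\{CD(\sigma)+\Lambda\}.
\]
\end{lemma}

\begin{proof}
We construct probabilities $\Pi$ and $\Pi_\tau$ for an auxiliary variable $w$, and a jointly measurable map $y_w(Z)\in\R^2$, with two properties. First, the Kullback--Leibler divergence satisfies $\mathrm{KL}(\Pi_\tau|\Pi)\le CD(\sigma)$. Second, for each $\|Z\|\le R$, the law of $y_w(Z)$ under $\Pi_\tau$ is normal with mean $(\langle\theta,Z\rangle/\eta,a)$ and covariance $\sigma^2I_2$.

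All components of $w$ are independent. The last one, $a'$, is $N(0,1)$ under $\Pi$ and $N(a,\sigma^2)$ under $\Pi_\tau$. It contributes at most $\log(e/\sigma)$ to the divergence.

If $L\le t^2/\sigma^2$, let $w=(\theta',x,a')$ and $y_w(Z)=(\langle\theta',Z\rangle/\eta+\sigma x,\,a')$. Here $x$ is $N(0,1)$ under both laws, while $\theta'$ is uniform on $\Theta$ under $\Pi$ and equals $\theta$ under $\Pi_\tau$. This adds at most $L$ to the divergence.

Otherwise, let $\tilde Z_l$ be the coordinates of the unit vector $(Z/R,(1-\|Z\|^2/R^2)^{1/2})$ in an orthonormal basis of $\cH\oplus\R$. Let $v_l$ be those of $(R(\theta-\theta_0)/(\eta\sigma),0)$. Take $w=((x_l)_l,a')$ and
\[
y_w(Z)=\Big(\langle\theta_0,Z\rangle/\eta+\sigma\sum_lx_l\tilde Z_l,\ a'\Big),
\]
a divergent series being read as zero. Let $x_l$ be $N(0,1)$ under $\Pi$ and $N(v_l,1)$ under $\Pi_\tau$. For each $Z$ the series converges almost surely and gives the required law. This adds $\sum_lv_l^2/2\le R^2t^2/(2\sigma^2)$ to the divergence.

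Now put $W_i(w)=\xi_ig(y_w(Z_i))/M\in[-1,1]$ and
\[
Q_\pm(w)=\pm\sum_i\{W_i(w)-\E W_i(w)\}-n\E W_1(w)^2 .
\]
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{Q_\pm(w)}\le1$. By Markov's inequality, $\Lambda=\log^+\int(e^{Q_+}+e^{Q_-})d\Pi$ has the stated tail. The variational inequality for entropy gives $\int Q_\pm d\Pi_\tau\le\mathrm{KL}(\Pi_\tau|\Pi)+\Lambda$ for all $\tau$. By Fubini's theorem, this is the claim.
\end{proof}

Fix a smooth $\zeta:\R^2\to[0,1]$ equal to one on $[-1,1]^2$ and supported in $[-2,2]^2$. For $z=(u,a)$, define
\[
F(z)=\zeta(z)(a-|u|)_+^\gamma,\qquad \omega_\sigma(z)=e^{-|z|}\{1+\rho(z)/\sigma\}^{\gamma-2},
\]
where $\rho(z)$ is the distance from $z$ to the union of the lines $u=0$, $u=a$ and $u=-a$. For $a\in[0,1]$ one has simply $F(z)=(a-|u|)_+^\gamma$.

\begin{lemma}\label{l:smooth}
Let $\gamma<1$. For all $0<\sigma\le1$ and all $\tau$:
\begin{itemize}
\item[(i)] $\omega_\sigma\le1$, $\omega_{\sqrt3\sigma}\le C\omega_\sigma$ and $c\,\omega_\sigma\le P_\sigma\omega_\sigma\le C\omega_\sigma$;
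\item[(ii)] $n\E\omega_\sigma(z_1)\le Ck\sigma^\kappa$;
\item[(iii)] $|F|\le C\omega_1$ and $|F-P_\sigma F|\le C\sigma^\gamma\omega_\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first two bounds are clear. Since $\rho$ is $1$-Lipschitz, the ratio $\omega_\sigma(z+\sigma y)/\omega_\sigma(z)$ and its inverse are at most $e^{|y|}(1+|y|)^2$. Integration in $y$ gives the third.

(ii) If $|u_1|>2$, then $\rho(z_1)\ge1/\sqrt2$. So $\omega_\sigma(z_1)\le C\sigma e^{-|u_1|}$, and \eqref{exp} applies. If $|u_1|\le2$ and $\rho(z_1)\le y$, then $|u_1|$ lies in one of two subintervals of $[0,2]$ of length at most $3y$. By \eqref{A:shell} with $h=2\eta$, this has probability at most $Cy^\kappa f(\eta)$. The event $|u_1|\le2$ therefore contributes at most $Ck\sum_{j\ge0}2^{j(\gamma-2)}(2^j\sigma)^\kappa\le Ck\sigma^\kappa$, because $\gamma+\kappa<2$.

(iii) The function $F$ is bounded and supported in $\{|z|\le3\}$, which gives the first bound. Moreover $|F(z+y)-F(z)|\le C|y|^\gamma$, so $|F-P_\sigma F|\le C\sigma^\gamma$. On the disc of radius $\rho(z)/2$ around $z$, the second derivatives of $F$ are bounded by $C\rho(z)^{\gamma-2}$. We use Taylor's formula on this disc, where the linear term integrates to zero, and the preceding increment bound outside it:
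\[
|F-P_\sigma F|(z)\le C\sigma^2\rho(z)^{\gamma-2}+C\E\big[|\sigma G|^\gamma1_{\{|\sigma G|>\rho(z)/2\}}\big]\le C\sigma^2\rho(z)^{\gamma-2}.
\]
The two estimates prove the claim for $|z|\le6$. For $|z|>6$,
\[
|F-P_\sigma F|(z)\le C\PP(|\sigma G|\ge|z|/2)\le C\sigma^2e^{-3|z|}\le C\sigma^\gamma\omega_\sigma(z).\qedhere
\]
\end{proof}

The key quantity is
\[
T_\eta(\xi)=\sup_{\tau}\Big|\sum_{i=1}^n\xi_iF(z_i(\tau))\Big| .
\]
This supremum is unchanged when $\theta$ is restricted to a countable dense subset of $\Theta$ and $a$ to the rationals (for $\gamma=0$, first decrease $a$ slightly). In particular it is measurable.

\begin{proposition}\label{p:max}
Let $s\ne1$ or $\gamma=1$. Let $(\cX_i,\xi_i)$ be iid with $\E(\xi_i|\cX_i)=0$ and $\E(|\xi_i|^r|\cX_i)\le C$. Suppose that $D(1)\le k$ and $nf(b)\le Ck\{k/D(1)\}^{r/2-1}$, and that $L\le k$ if $s=0$. Then
\[
\E T_\eta(\xi)\le C\sqrt k\,\{1+\Gamma(k,t,L)\}.
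\]
\end{proposition}

\begin{proof}
By symmetrization, at the cost of a factor $2$, we may assume that $\xi_i$ is $|\xi_i|$ times an independent random sign. Put
\[
\sigma_j=2^{-j},\qquad D_j=D(\sigma_j),\qquad M_j=(k\sigma_j^\kappa/D_j)^{1/2}.
\]
Then $M_0\ge1$ and $M_{j+1}\le M_j\le3M_{j+1}$.

\emph{Step 1: large values.} Fix $\theta_1\in\Theta$. If $|u_i|\le2$ for some $\theta\in\Theta$, then $d_{i,\theta_1}\le2\eta+2Rb$. Hence
\begin{equation}\label{env}
n\PP\big(F(z_1(\tau))\ne0\text{ for some }\tau\big)\le C\{k+nf(b)\}\le CkM_0^{r-2}.
\end{equation}
The terms with $|\xi_i|>M_0$ thus contribute at most $CkM_0^{r-2}M_0^{1-r}=C\sqrt{kD_0}$ to $\E T_\eta(\xi)$.

\emph{Step 2: chaining, for $\gamma<1$ and $s>0$.} Let $F_j=P_{\sigma_j}F$ and $F_{-1}=0$. For every integer $J\ge0$,
\begin{align}
\xi1_{\{|\xi|\le M_0\}}F={}&\sum_{j=0}^J\xi1_{\{|\xi|\le M_j\}}(F_j-F_{j-1})+\sum_{j=0}^{J-1}\xi1_{\{M_{j+1}<|\xi|\le M_j\}}(F-F_j)\nonumber\\
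&+\xi1_{\{|\xi|\le M_J\}}(F-F_J).\label{chain}
\end{align}
We evaluate each term at $(\xi_i,z_i)$, sum over $i$, and bound the expected supremum over $\tau$.

In the first sum, $F_j-F_{j-1}=P_{\sigma_j}g_j$, where $g_0=F$ and $g_j=F-P_{\sqrt3\sigma_j}F$ for $j\ge1$. Lemma \ref{l:smooth} gives $|g_j|\le C\sigma_j^\gamma\omega_{\sigma_j}$, and the summands are centred by symmetry. Apply Lemma \ref{l:pac} to $g_j/(C\sigma_j^\gamma)$ with $M=M_j$, and use Lemma \ref{l:smooth}(i)--(ii). The $j$th term contributes at most
\[
C\sigma_j^\gamma\big(k\sigma_j^\kappa/M_j+M_jD_j\big)\le C\sigma_j^s\sqrt{kD_j}.
\]

In the remaining terms we take absolute values and use $|F-F_j|\le C\sigma_j^\gamma P_{\sigma_j}\omega_{\sigma_j}$. Lemma \ref{l:pac}, with $g=\omega_{\sigma_j}$ and $M=M_j$, bounds the expected largest deviation from the mean by the same quantity $C\sigma_j^s\sqrt{kD_j}$. Since $\E(|\xi|1_{\{|\xi|>M_{j+1}\}}|\cX)\le C/M_{j+1}$, the mean of the $j$th term of the second sum is at most $Ck\sigma_j^{\gamma+\kappa}/M_{j+1}\le C\sigma_j^s\sqrt{kD_j}$. The mean of the last term of \eqref{chain} is at most $Ck\sigma_J^{\gamma+\kappa}$. As $\sum_j2^{-js}\sqrt{1+j}<\infty$, we obtain
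\begin{equation}\label{sum}
\frac{\E T_\eta(\xi)}{\sqrt k}\le C\Big\{1+\sum_{j=0}^J2^{-js}\min(L^{1/2},2^jt)+\sqrt k\,2^{-J(\gamma+\kappa)}\Big\}.
\end{equation}

Let first $J\to\infty$, so that the last term vanishes. If $s>1$, the series is at most $C\min(L^{1/2},t)$, as required. If $s<1$, it is at most $CL^{1/2}$. Splitting it where $2^jt$ crosses $L^{1/2}$ shows that it is also at most $Ct^sL^{(1-s)/2}$.

It remains to obtain the third entry of $\Gamma$ when $s<1$. If $t^2>k$, then $L\le k$ and this entry is at least $k^{1/2}\ge L^{1/2}$, so there is nothing to prove. If $t^2\le k$, choose $J$ with $2^J\asymp(k/t^2)^{1/(2+\kappa)}$. The sum and the last term in \eqref{sum} are then both at most $Ct2^{J(1-s)}$, which has the order of the third entry.

\emph{Step 3: the case $\gamma=1$.} For $l\in\{-1,0,1\}$, let $F^{(l)}(z)=\zeta(z)(u+la)$. For $a\in[0,1]$,
\[
F=(F^{(1)})_+-2(F^{(0)})_++(F^{(-1)})_+ .
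\]
The contraction principle \citep[Theorem 4.12]{LT} gives, for independent random signs $\epsilon_i$ and bounded $S\subset\R^n$,
\[
\E\sup_{x\in S}\Big|\sum_i\epsilon_i(x_i)_+\Big|\le2\,\E\sup_{x\in S}\Big|\sum_i\epsilon_ix_i\Big| .
\]
Applying it conditionally, with $x_i=|\xi_i|F^{(l)}(z_i)$, we may replace $F$ by $F^{(l)}$. This function is smooth and supported in $[-2,2]^2$. By Taylor's formula for $|z|\le6$ and the Gaussian tail for $|z|>6$, we get $|F^{(l)}-P_\sigma F^{(l)}|(z)\le C\sigma^2e^{-|z|}$. So the conclusions of Lemma \ref{l:smooth} hold for $F^{(l)}$, with $\omega_\sigma(z)=e^{-|z|}$ and with $(\gamma,\kappa)$ replaced by $(2,0)$. Steps 1 and 2 used nothing else. They give \eqref{sum} with $s=2$, hence the bound $C\sqrt k\{1+\min(L^{1/2},t)\}$.

\emph{Step 4: the case $s=0$.} Here $\Gamma=L^{1/2}$. Let $M=\{k/(1+L)\}^{1/2}\le M_0$. By $|F|\le CP_1\omega_1$ and Lemma \ref{l:pac}, the terms with $M<|\xi_i|\le M_0$ contribute at most $C(k/M+M_0D_0)\le C\sqrt{k(1+L)}$.

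For the terms with $|\xi_i|\le M$, fix $\theta$ and condition on the curves. As $a$ varies we obtain partial sums of independent symmetric variables, ordered by $d_{i,\theta}$. Apply L\'evy's inequality conditionally, and then Bernstein's inequality to the sum at $a=1$. The supremum over $a$ exceeds $x$ with probability at most $4\exp\{-cx^2/(k+Mx)\}$. A union bound over $\Theta$ and integration give the bound $C\{\sqrt{k(1+L)}+M(1+L)\}\le C\sqrt{k(1+L)}$.
\end{proof}

Finally we control the counts $N_\theta(h)=\mathrm{card}\{i:d_{i,\theta}\le h\}$.

\begin{lemma}\label{l:count}
There are $c,C>0$ such that, if $D(1)\le ck$, then with probability at least $1-4e^{-ck}$ one has $ck\le N_\theta(\eta)\le Ck$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:pac} with $\xi_i=M=\sigma=1$ and $g(z)=e^{-|u|}$. Since $P_1g\asymp g$ and $g^2\le g$, \eqref{exp} shows that, outside an event of probability at most $2e^{-k}$,
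\[
\sup_{\theta\in\Theta}\sum_ie^{-|u_i|}\le Ck .
\]
This gives the upper bound.

Next take $g(z)=1_{\{|u|\le1/2\}}$ and $\sigma\le1/4$. Then $P_\sigma g\ge1/2$ for $|u|\le1/4$, so $n\E P_\sigma g(z_1)\ge c_1k$ with $c_1$ independent of $\sigma$. Also $P_\sigma g(z)\le1_{\{|u|\le1\}}+C\sigma^2e^{-|u|}$. Lemma \ref{l:pac} with $\xi_i=1$ and $M=2$ now yields, for all $\theta$,
\[
N_\theta(\eta)\ge c_1k/2-C\sigma^2k-CD(\sigma)-2\Lambda .
\]
Fix $\sigma$ so small that $C\sigma^2\le c_1/8$. Since $D(\sigma)\le\sigma^{-2}D(1)$, we have $CD(\sigma)\le c_1k/8$ if $c$ is small enough. On the event $\Lambda\le c_1k/16$ we conclude that $N_\theta(\eta)\ge c_1k/8$.
\end{proof}

\subsection{Proof of Theorem \ref{th:up}}
We drop the index $n$ from $k_{j,n}$ and $h_{j,n}$. Let $A$ be a large constant, and let $\mathcal G_n$ be the set of integer powers of $2$ in $[h_1/A^2,A^2h_2]$. For $\eta\in\mathcal G_n$, put $k_\eta=nf(\eta)$ and $t_\eta=b_n/\eta$. Then
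\begin{equation}\label{grid}
k_\eta\ge c_A(\eta/h_1)^{\nu_1}k_1,\qquad t_\eta\le A^2t_n .
\end{equation}
By \eqref{A:seq}--\eqref{small}, Proposition \ref{p:max} and Lemma \ref{l:count} apply to every $\eta\in\mathcal G_n$ when $n$ is large.

Let $E_n$ be the event on which the conclusion of Lemma \ref{l:count} holds for all $\eta\in\mathcal G_n$. By \eqref{grid}, $\PP(E_n^c)\le Ce^{-ck_1}$. On $E_n$, monotonicity gives $N_\theta(h)\asymp nf(h)$ for all $\theta\in\Theta_n$ and $2h_1/A^2\le h\le A^2h_2/2$, with constants independent of $A$. By the lower growth bound on $f$, we can fix $A\ge2/u_0$ so large that $N_\theta(h_1/A)<k_1$ and $N_\theta(Ah_2)\ge k_2$. Thus, on $E_n$,
\[
H_{k,\theta}\in[h_1/A,Ah_2]\qquad(\theta\in\Theta_n,\ k_1\le k\le k_2).
\]
It is therefore enough to bound the error of $\widehat m_{h,\theta,\bb}(\chi)$ uniformly over $h\in[h_1/A,Ah_2]$.

For such an $h$, take $\eta\in\mathcal G_n$ with $\eta/2<h\le\eta$. On $E_n$ we have $\sum_iK(d_{i,\theta}/h)\ge cN_\theta(u_0h)\ge ck_\eta$. By \eqref{A:ker},
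\[
K(d_{i,\theta}/h)=(\eta/h)^\gamma\int F(u_i,ah/\eta)\,\mu(da).
\]
So the normalized weights $w_i$ of the estimate satisfy
\[
\Big|\sum_iw_i\xi_i\Big|\le CS_n(\xi),\qquad S_n(\xi)=\max_{\eta\in\mathcal G_n}T_\eta(\xi)/k_\eta .
\]
If $w_i\ne0$, then $d_{i,\theta_0}\le Ah_2+Rb_n\le Ch_2$. With $\xi_i'=\|\bX_i\|-\E(\|\bX_i\|\mid\cX_i)$, we also have
\[
\Big|\sum_iw_i\bX_i^\top(\bb_0-\bb)\Big|\le c_n\Big(C+\Big|\sum_iw_i\xi_i'\Big|\Big).
\]
Using \eqref{A:hol}, we obtain on $E_n$, uniformly in $h,\theta,\bb$,
\begin{equation}\label{dec}
|\widehat m_{h,\theta,\bb}(\chi)-m_{\theta_0}(\chi)|\le C\{h_2^{\alpha_0}+c_n+S_n(\varepsilon)+S_n(\xi')\}.
\end{equation}
Below, $\xi$ stands for either $\varepsilon$ or $\xi'$.

(a) If $s>0$, each entry of $\Gamma(k,t,L)$ divided by $\sqrt k$ is, for fixed $L$, a multiple of $t^xk^{-y}$ with $x\ge0$ and $y>0$. If $s=0$, only the first entry matters, and it has this form too. By Proposition \ref{p:max} and \eqref{grid}, summing geometric series,
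\begin{equation}\label{ES}
\E S_n(\xi)\le\sum_{\eta\in\mathcal G_n}\frac{\E T_\eta(\xi)}{k_\eta}\le C\frac{1+\Gamma_n}{\sqrt{k_1}} .
\end{equation}
Markov's inequality and \eqref{dec} prove (a).

(b) We use the Fuk--Nagaev inequality of \citet[Theorem 4 of the arXiv version]{EL}. For independent centred elements $W_i$ of a separable Banach space, $r>2$ and $x>0$,
\[
\PP\Big(\max_{j\le n}\Big\|\sum_{i\le j}W_i\Big\|\ge2\E\Big\|\sum_{i\le n}W_i\Big\|+x\Big)\le e^{-x^2/(3v)}+C_rx^{-r}\sum_{i\le n}\E\|W_i\|^r ,
\]
where $v$ is the supremum of $\sum_i\E\varphi(W_i)^2$ over the dual unit ball. We apply it to $W_i=(\xi_iF(z_i(\tau)))_\tau$ in the supremum norm, first for finitely many $\tau$ and then by monotone convergence. Here $v\le Ck_\eta$, and $\sum_i\E\|W_i\|^r\le C\{k_\eta+nf(b_n)\}$ by \eqref{env}.

Take $x=Bk_\eta\sqrt{\log n/k_1}$ with $B$ large, and sum over $\eta$ using \eqref{grid} and \eqref{ES}. This gives
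\[
\PP\Big(S_n(\xi)>C\frac{1+\Gamma_n}{\sqrt{k_1}}+B\sqrt{\frac{\log n}{k_1}}\Big)\le\frac C{n^2}+C\frac{k_1+nf(b_n)}{(k_1\log n)^{r/2}} .
\]
Both this bound and $\PP(E_n^c)$ are summable, which proves (b).

(c) Let $N=2^l$ and consider the block $N/2<n\le N$. On it, $k_{1,n}\asymp k_{1,N}$, $h_{1,n}\asymp h_{1,N}$ and $\Gamma_n\asymp\Gamma_N$. The union of the sets $\Theta_n$ over the block has radius $O(h_{1,N})$ and log-cardinality $O(L_N)$. Repeat the argument of (b) for this union, with sample size $N$, all dyadic $\eta\in[ch_{1,N},h_0/2]$, and $x=BNf(\eta)\sqrt{\log\log N/k_{1,N}}$. The inequality controls all partial sums. Hence
\[
S_n(\xi)\le C\big(\Gamma_n+\sqrt{\log\log n}\big)/\sqrt{k_{1,n}}
\]
throughout the block, except with probability at most $C(\log N)^{-2}+Ck_{1,N}^{1-r/2}$. This is summable in $l$, and $\PP(E_n^c)$ is summable in $n$. The Borel--Cantelli lemma proves (c). \qed

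\subsection{Proof of Theorem \ref{th:low}}
The idea is to place groups of observations near the edge of the kernel, in such a way that a small change of direction moves each group in or out independently.

Write $k=k_{1,n}$, $h=k/n$, $t=t_n$ and $L=L_n$. Passing to a subsequence $\mathcal N$, we may assume that $\Gamma_n$ is bounded or tends to infinity. We discard finitely many $n$ whenever needed. Let $e_0$ and $e_{n,j}$ ($n,j\ge1$) be orthonormal vectors. Take $\theta_0=e_0$, $\chi=0$ and $m(u)=|u|^{\alpha_0}$. Let $\bX$ be uniform on $[1,2]$ and $\varepsilon$ standard normal, independent of each other and of $\cX$. The curve is built from a variable $V$ uniform on $[0,1]$.

Given the covariates, the error is the sum of a deterministic function $B$ of the parameters and a centred Gaussian process $G=\sum_iw_i\varepsilon_i$. Write $\|\cdot\|_\infty$ for the supremum over the parameters and $\E_\varepsilon$ for the conditional expectation. We first show that, with probability tending to one along $\mathcal N$,
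\begin{equation}\label{EG}
\E_\varepsilon\|G\|_\infty\ge c(1+\Gamma_n)/\sqrt k .
\end{equation}
If $\Gamma_n$ is bounded, take $\cX=Ve_0$ and $\Theta_n=\{e_0\}$. At most $k$ weights are nonzero, and they sum to one with probability tending to one. Then $\sum_iw_i^2\ge1/k$, which gives \eqref{EG}. In Steps 1--3 we assume that $\Gamma_n\to\infty$.

\emph{Step 1: parameters.} Let $D=\min\{L,t^2(k/t^2)^{2/(2+\kappa)}\}$ if $s<1$, and $D=\min(L,t^2)$ if $s\ge1$. Let $\sigma=\min(1,t/\sqrt D)$. We claim that
\begin{equation}\label{par}
D\le L,\qquad \sigma\sqrt D\le t,\qquad D\le k\sigma^\kappa,\qquad \sigma^s\sqrt D\ge\Gamma_n .
\end{equation}
The first two inequalities are clear. If $\sigma<1$, then $s<1$, and the last two follow by substitution. If $\sigma=1$, then $D\le\min(L,t^2)=o(k)$ by \eqref{small}. For $s\ge1$ we have $\sqrt D=\Gamma_n$. For $s<1$ we must have $D=L$, since the other entry defining $D$ is at least $k$ whenever it is at most $t^2$. This proves \eqref{par}.

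Put
\[
q=\lfloor D/200\rfloor,\qquad \lambda=\sigma^\kappa/2,\qquad \delta=\ell\sigma h/8 .
\]
Then $q\to\infty$, $\delta\le\lambda h$ and $4k\lambda^2\ge D\sigma^\kappa\ge\Gamma_n^2\to\infty$. We add an index $n$ to $h,\sigma,q,\delta$ when necessary.

\emph{Step 2: the design.} Thin out $\mathcal N$ so that the intervals $I_n'=[\ell h/2,3h/2]$ are disjoint subsets of $(0,1)$. Let $I_n=[h(1-\lambda),h(1+\lambda)]\subset I_n'$. Let $J_n$ be uniform on $\{1,\dots,4q_n\}$ and independent of $V$. If $V$ belongs to no $I_n$, set $\cX=Ve_0$. If $V\in I_n$, put $W=(V-h)/(\lambda h)\in[-1,1]$ and
\[
\cX=\begin{cases}(h+\delta W)e_0&\text{if }J_n>q\quad\text{(an anchor)},\\
(\ell h+\delta W)e_0+e_{n,J_n}&\text{if }J_n\le q\quad\text{(a movable point of group }J_n).\end{cases}
\]
For $n\notin\mathcal N$, let $\Theta_n=\{e_0\}$. For $n\in\mathcal N$, let $\Theta_n$ consist of $e_0$ and the normalized versions of the vectors
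\[
\theta_v=e_0+3\delta\sum_{j\le q}v_je_{n,j},\qquad v\in\{-1,1\}^q .
\]
Their distance to $e_0$ is at most $3\delta\sqrt q\le b_n$, and $\log(2^q+1)\le L$. So \eqref{A:mom}--\eqref{A:sets} hold. Normalization leaves the $k$NN weights unchanged and changes distances by a factor at most $2$, so we work with $\theta_v$ itself.

Let $U$ be the inner product of $\cX$ with $e_0$ or with any $\theta_v$. Outside the intervals $I_n$ we have $U=V$. For each $n\in\mathcal N$, given $V\in I_n$ and $J_n$, the variable $U$ is uniform on a subinterval of $I_n'$ of length $2\delta_n$. Hence $\ell/3\le U/V\le3$, which gives \eqref{A:ball}.

For $0\le x<y$, let $l_n$ be the length of $[x,y]\cap I_n'$. Summing over the $n$ with $l_n>0$,
\begin{align*}
\PP(x\le U\le y)&\le y-x+\sum_n\sigma_n^\kappa h_n\min\Big(1,\frac{l_n}{2\delta_n}\Big)\\
&\le y-x+C\sum_nl_n^\kappa h_n^{1-\kappa}\le C(y-x)^\kappa y^{1-\kappa}.
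\end{align*}
The last step is H\"older's inequality, with $\sum l_n\le y-x$ and $\sum h_n\le Cy$ by disjointness. This gives \eqref{A:shell}.

\emph{Step 3: separation of the weights.} Fix $n\in\mathcal N$. Let $N_0$ count the observations with $V_i<h(1-\lambda)$. Let $N_a$ and $N_m$ count the anchors and the movable points with $V_i\in I_n$. The binomial variables $N_0+N_m$ and $N_0+N_a$ have means $k(1-\lambda/2)$ and $k(1+\lambda/2)$. Since $k\lambda^2\to\infty$, with probability tending to one,
\[
N_0+N_m<k<N_0+N_a .
\]
For every $v$, at most $N_0+N_m$ projections lie below $h-\delta$, and at least $N_0+N_a$ are at most $h+\delta$. Thus $|H_{k,\theta_v}-h|\le\delta$ for all $v$.

Consider a movable point of group $j$. If $v_j=1$, its projection is at least $\ell h+2\delta>\ell H_{k,\theta_v}$, and its weight is zero. If $v_j=-1$, its projection is at most $\ell h-2\delta\le\ell H_{k,\theta_v}-\delta$. Its weight is then at least $c\sigma^\gamma/k$, since the denominator is at most $k\sup K$.

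Any given collection of at least $q/4$ groups contains a binomial number of points with mean at least $k\lambda/8$. By Chernoff's bound, all such collections contain at least $k\lambda/16$ points, except with probability at most
\[
2^qe^{-k\lambda/64}\le e^{D/200-D/128}\to0 .
\]
By the Gilbert--Varshamov bound, there are at least $e^{q/8}$ sign vectors, any two of which differ in at least $q/4$ places. The corresponding weight vectors are at mutual Euclidean distance at least $c\sigma^\gamma\sqrt{k\lambda}/k\ge c\sigma^s/\sqrt k$.

Sudakov's inequality \citep[Theorem 3.18]{LT} states that $N$ centred jointly Gaussian variables at mutual $L^2$ distance at least $x$ have expected maximum at least $cx\sqrt{\log N}$. It gives $\E_\varepsilon\|G\|_\infty\ge c\sigma^s\sqrt{q/k}$, and \eqref{EG} follows from \eqref{par}.

\emph{Step 4: conclusion, in both cases.} Evaluate $B$ at $k_{2,n}$ neighbours, $\theta=e_0$ and $\bb=\bb_0-c_n$. We have $\ell/3\le U_i/V_i\le3$. So, with probability tending to one, $H_{k_{2,n},e_0}\ge\ell h_{2,n}/4$, and at least $ck_{2,n}$ observations satisfy $\ell^2/48\le V_i/h_{2,n}\le\ell^2/24$. Each of these has $ch_{2,n}\le U_i\le\ell H_{k_{2,n},e_0}/2$, and hence weight at least $c/k_{2,n}$. Since $m\ge0$ and $\bX\ge1$,
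\[
\|B\|_\infty\ge ch_{2,n}^{\alpha_0}+c_n .
\]

Conditionally on the covariates, the Gaussian Poincar\'e inequality bounds the variance of $\|G\|_\infty$ by the largest variance of a coordinate, and so by $(\pi/2)(\E_\varepsilon\|G\|_\infty)^2$. By the Paley--Zygmund inequality, $\|G\|_\infty\ge\E_\varepsilon\|G\|_\infty/2$ with conditional probability at least $1/11$. Finally, $B+G$ and $B-G$ have the same conditional law, and
\[
\max(\|B+G\|_\infty,\|B-G\|_\infty)\ge\max(\|B\|_\infty,\|G\|_\infty).
\]
Together with \eqref{EG}, this gives $\PP(\Delta_n\ge cR_n)\ge1/22-o(1)$ along $\mathcal N$. \qed

\subsection{Proofs of Corollary \ref{cor} and Theorem \ref{th:ker}}
For a constant $B>1$, take $k_{1,n}=\lceil nh_n/B\rceil$, $k_{2,n}=\lfloor Bnh_n\rfloor$, $b_n=Bh_n$ and $c_n=Bh_n^{\alpha_0}$, and let $\Theta_n$ be the whole ball. Then $\Gamma_n=t_n=O(1)$, and Theorem \ref{th:up}(a) gives $\Delta_n=O_\PP(h_n^{\alpha_0})$. The upper limit of the probability that $(\hat k,\hat\theta,\hat{\bb})$ falls outside these sets tends to zero as $B\to\infty$. This proves the corollary.

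Theorem \ref{th:ker} follows from \eqref{dec}, which holds for all $h\in[h_{1,n},h_{2,n}]$, and from the bounds on $S_n$ established after it. \qed

\begin{thebibliography}{99}\small
\bibitem[Alon et al.(2026)]{AHMW} Alon, N., Hanneke, S., Moran, S., Waknine, T. (2026). Uniform convergence at optimal rate and scale. arXiv:2610.24336.
\bibitem[Audibert and Bousquet(2007)]{AB} Audibert, J.-Y., Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.} 8, 863--889.
\bibitem[Bartlett and Mendelson(2002)]{BM} Bartlett, P.L., Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3, 463--482.
\bibitem[Bettinger et al.(2025)]{BPS} Bettinger, J., Portier, F., Saumard, A. (2025). On the pointwise and sup-norm errors for local regression estimators. arXiv:2507.07132.
\bibitem[Bouzebda(2024)]{Bou} Bouzebda, S. (2024). \emph{Symmetry} 16(12), 1576. doi:10.3390/sym16121576.
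\bibitem[Catoni and Giulini(2017)]{CG} Catoni, O., Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
\bibitem[Einmahl and Li(2008)]{EL} Einmahl, U., Li, D. (2008). Characterization of LIL behavior in Banach space. \emph{Trans. Amer. Math. Soc.} 360, 6677--6693. arXiv:math/0608687.
\bibitem[Einmahl and Mason(2005)]{EM} Einmahl, U., Mason, D.M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.} 33, 1380--1403.
\bibitem[Jiang(2019)]{Jia} Jiang, H. (2019). Non-asymptotic uniform rates of consistency for $k$-NN regression. \emph{Proc. AAAI} 33. arXiv:1707.06261.
\bibitem[Kara-Zaitri et al.(2017)]{KLRV} Kara-Zaitri, L., Laksaci, A., Rachdi, M., Vieu, P. (2017). Data-driven $k$NN estimation in nonparametric functional data analysis. \emph{J. Multivariate Anal.} 153, 176--188.
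\bibitem[Kpotufe(2011)]{Kpo} Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. \emph{Adv. Neural Inf. Process. Syst.} 24. arXiv:1110.4300.
\bibitem[Langford and Shawe-Taylor(2002)]{LS} Langford, J., Shawe-Taylor, J. (2002). PAC-Bayes and margins. \emph{Adv. Neural Inf. Process. Syst.} 15.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M., Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.
\bibitem[Mammen et al.(2012)]{MRS} Mammen, E., Rothe, C., Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Ann. Statist.} 40, 1132--1170.
\bibitem[Nakakita(2024)]{Nak} Nakakita, S. (2024). Dimension-free uniform concentration bound for logistic regression. arXiv:2405.18055.
\bibitem[Novo et al.(2019)]{NAV19} Novo, S., Aneiros, G., Vieu, P. (2019). Automatic and location-adaptive estimation in functional single-index regression. \emph{J. Nonparametr. Stat.} 31, 364--392.
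\bibitem[Novo et al.(2021)]{NAV21} Novo, S., Aneiros, G., Vieu, P. (2021). A $k$NN procedure in semiparametric functional data analysis. \emph{Statist. Probab. Lett.} 171, 109028. arXiv:2401.14848.
\bibitem[Ossiander(1987)]{Oss} Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15, 897--919.
\bibitem[Stone(1980)]{Sto} Stone, C.J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1348--1360.
\end{thebibliography}

\end{document}
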